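# A Branching Theorem and its Application to the Narrowest Trees of Mirroring Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The hierarchical classifier of Deepthi and Eswaran sends each sample down a tree of autoencoders, or Mirroring Neural Networks (MNNs), whose bottlenecks shrink from level to level. We ask how far branching allows them to shrink, and prove that**

**(i) a tree with $j$ leaves of widths $m_1,\dots,m_j$ can reconstruct every compact $d$-dimensional data set, to any accuracy, if and only if $\lceil m_1/2\rceil+\dots+\lceil m_j/2\rceil\ge d+1$, so that the least common width is exactly $2\lfloor d/j\rfloor+1$;**

**(ii) every compact $d$-dimensional manifold or polyhedron, even a flat cube, needs $(2+o(1))\,d/m$ leaves of width $m$ when $m\to\infty$ and $m=o(\sqrt d)$.**

**Both lower bounds are about twice what dimension counting gives. They hold for every depth and every clustering rule. The first extends the van Kampen–Flores theorem from one map to several. We also construct a tree that attains it with decoders of Kolmogorov's additive form.**

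## I. INTRODUCTION

The least number of coordinates that describe a set continuously has been studied from several directions. Every compact set of dimension $d$ embeds in $\mathbb R^{2d+1}$ [2], and the complexes of van Kampen [3] and Flores [4] show that $2d$ coordinates do not always suffice. Kolmogorov [5] and Ostrand [6] showed that, with $2d+1$ coordinates, the inverse map can be a sum of functions of one variable. Topological limits of a single autoencoder are treated in [7] and [8].

Less is known when several maps share the data. Chart autoencoders [9] cover a manifold by several latent spaces of at least its own dimension. Berstein [10] and Hopkins [11] count the embeddable open sets needed to cover a manifold, again without going below its dimension. At the other extreme, a colouring of space with $d+1$ colours allows approximate recovery from the colour and one real number [12]. Between these extremes, the addition inequality of dimension theory [2] and its analogue for widths [13] give the necessary condition $\sum_i(m_i+1)\ge d+1$.

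Deepthi and Eswaran [1] work with a tree whose every node consists of an MNN and a clustering step. Their Mirroring Theorem assumes that each of $j$ classes has an invertible map into a space of lower dimension. Their experiment passes from a bottleneck of 47 to three bottlenecks of 30, and they find that a node supports at most four branches. This raises the question: *how much dimension can be saved with $j$ branches?* Our main contribution is an exact answer, which we call the "Branching Theorem". We know of no earlier result that settles this for $j\ge2$.

We first fix the model. Along the path from the root to the $i$-th leaf, the converging halves of the MNNs compose to a continuous map $E_i:\mathbb R^n\to\mathbb R^{m_i}$. The diverging halves compose to a continuous map $D_i:\mathbb R^{m_i}\to\mathbb R^n$. We say that a compact set $X\subset\mathbb R^n$ **can be mirrored with widths $m_1,\dots,m_j$** if, for every $\varepsilon>0$, there are such maps with

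$$\min_i\,|D_iE_i(x)-x|<\varepsilon\qquad\text{for all }x\in X. \tag{1}$$

The norm is Euclidean. The minimum lets each sample use its best leaf, so our lower bounds apply to any clustering rule. Since the inequality is strict and $X$ is compact, the maps may be replaced by networks from any family of universal approximators.

Training in [1] stops when 95% of the samples are mirrored. For networks of unrestricted size, that criterion places no limit on the bottleneck. After discarding 5% of any distribution one can be left with finitely many small separated pieces, and one coordinate can number them. This is why (1) covers every point.

The paper is arranged as follows. Section II states the two theorems and proves the lower bounds. Section III builds the optimal tree. Section IV works out examples, and Section V describes what remains open.

## II. BRANCHING THEOREM

Dimension means covering dimension. Chains and cohomology have coefficients in $\mathbb F_2$.

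**Statement of Theorem 1:**

Let $m_1,\dots,m_j\ge1$ and put $k_i=\lceil m_i/2\rceil$. The following are equivalent.

(i) Every compact set of dimension at most $d$, in any $\mathbb R^n$, can be mirrored with widths $m_1,\dots,m_j$.

(ii) Every such set is a union of $j$ classes, the $i$-th of which is homeomorphic to a subset of $\mathbb R^{m_i}$.

(iii) $k_1+\dots+k_j\ge d+1$.

If (iii) holds, each decoder can be taken of the form $D_i(y)=\sum_q\gamma_{iq}(y_q)$. If (iii) fails, there is a polyhedron of dimension at most $d$ on which (1) is impossible for $\varepsilon_0=1/\sqrt{2d+2}$.

**Proof:**

Suppose that (iii) fails. Let $K_i$ be the $k_i$-skeleton of the standard simplex in $\mathbb R^{2k_i+3}$. Its points are the probability vectors with at most $k_i+1$ nonzero entries. Put

$$X=K_1\times\dots\times K_j .$$

This polyhedron has dimension $\sum k_i\le d$. Its cells are the products $\sigma_1\times\dots\times\sigma_j$ of nonempty closed faces. For faces and for cells, $\sigma\prec\tau$ means that $\sigma$ is a facet of $\tau$.

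We use the following homological form of the van Kampen–Flores theorem, due to Goaoc, Paták, Patáková, Tancer and Wagner [14].

> **Fact A.** There is no chain map from the simplicial chains of the $k$-skeleton of the $(2k+2)$-simplex to the singular chains of $\mathbb R^{2k}$ that sends every vertex to an odd number of points and sends disjoint faces to chains with disjoint supports.

*Step 1: a covering lemma.* Let $T$ be a triangulation of $X$ that subdivides its cells. Let $A^1,\dots,A^j$ be subcomplexes whose union is $T$. For a face $\sigma$ of $K_i$, let $X^i_\sigma$ be the subcomplex of points whose $i$-th component lies in $\sigma$, and put $A^i_\sigma=A^i\cap X^i_\sigma$.

A *lift of $K_i$* is a family of chains $c_\sigma\in C_{\dim\sigma}(A^i_\sigma)$, one for each face of $K_i$, such that

$$\partial c_\sigma=\sum_{\tau\prec\sigma}c_\tau\quad(\dim\sigma\ge1),\qquad \langle 1,c_v\rangle=1\quad(v\text{ a vertex}). \tag{2}$$

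Here $1$ is the constant $0$-cochain.

**Lemma 1.** *At least one of $K_1,\dots,K_j$ has a lift.*

The proof works for any finite complexes $K_i$. For segments, the statement is a form of the Hex theorem [15]. We adapt the Lusternik–Schnirelmann cup product argument, which is applied to covering theorems in [16].

Assume that no $K_i$ has a lift, and fix $i$. Then (2) is an inconsistent finite linear system over $\mathbb F_2$, so some combination of its equations reads $0=1$. The multipliers of this combination are cochains $\alpha_\sigma\in C^{\dim\sigma-1}(A^i_\sigma)$ for $\dim\sigma\ge1$, together with scalars $a_v$ satisfying $\sum_v a_v=1$. The coefficient of each unknown chain vanishes, which means that

$$\delta\alpha_\sigma+\sum_{\tau\succ\sigma}\alpha_\tau=0\ \text{ on }A^i_\sigma\quad(\dim\sigma\ge1),\qquad a_v1+\sum_{\tau\succ v}\alpha_\tau=0\ \text{ on }A^i_v . \tag{3}$$

On $M_i=\bigoplus_{\sigma}C^*(X^i_\sigma)$ define an operator $\Delta$ by

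$$(\Delta\beta)_\sigma=\delta\beta_\sigma+\sum_{\tau\succ\sigma}\beta_\tau\big|_{X^i_\sigma}. \tag{4}$$

We have $\Delta^2=0$, because $\delta$ commutes with restriction and exactly two faces lie strictly between a face and a coface of two more dimensions.

Extend each $\alpha_\sigma$ by zero to $X^i_\sigma$ and put $\alpha_v=0$. This gives an element $\alpha^i\in M_i$. Let $u^i\in M_i$ have component $a_v1$ at each vertex $v$ and zero at the other faces. Then $\Delta u^i=0$. The element

$$\beta^i=u^i+\Delta\alpha^i$$

therefore satisfies $\Delta\beta^i=0$. By (3), its component $\beta^i_\sigma$ vanishes on $A^i_\sigma$ for every $\sigma$.

Now let $M=\bigoplus_\rho C^*(\rho)$, where $\rho$ runs over the cells of $X$, each triangulated by $T$. Define $\Delta$ on $M$ as in (4), with restriction to $\rho$. Order the vertices of $T$, so that simplicial cup products are defined. For $w^i\in M_i$, define $w^1\cdots w^j\in M$ by

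$$(w^1\cdots w^j)_{\sigma_1\times\dots\times\sigma_j}=w^1_{\sigma_1}\smile\dots\smile w^j_{\sigma_j},$$

with all factors restricted to that cell. A cell having $\rho$ as a facet arises by enlarging exactly one factor of $\rho$. Together with the Leibniz rule for $\delta$, this gives

$$\Delta(w^1\cdots w^j)=\sum_i w^1\cdots(\Delta w^i)\cdots w^j. \tag{5}$$

Let $[\rho]$ be the sum of the top-dimensional simplices of $T$ in $\rho$, and put $\int w=\sum_\rho\langle w_\rho,[\rho]\rangle$. Since $\partial[\tau]=\sum_{\rho\prec\tau}[\rho]$,

$$\int\Delta w=\sum_\tau\langle w_\tau,\partial[\tau]\rangle+\sum_{\rho\prec\tau}\langle w_\tau,[\rho]\rangle=0. \tag{6}$$

By (5) and (6), we may replace the $\beta^i$ by the $u^i$, one at a time, without changing the integral of the product. The product of the $u^i$ lives on the vertices of $X$, and its integral is the product of the $j$ sums $\sum_v a_v$. Hence

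$$\int\beta^1\cdots\beta^j=\int u^1\cdots u^j=1 .$$

On the other hand, take any simplex of $T$ in a cell $\sigma_1\times\dots\times\sigma_j$. It lies, with all its faces, in some $A^i_{\sigma_i}$, where $\beta^i_{\sigma_i}$ vanishes. So $\beta^1\cdots\beta^j=0$. This contradiction proves the lemma.

*Step 2: small fibres are impossible.* We claim that $X$ has no cover by relatively open sets $U_1,\dots,U_j$ with continuous maps $E_i:U_i\to\mathbb R^{m_i}$ such that

$$E_i(x)=E_i(y)\ \Longrightarrow\ |x-y|<2\varepsilon_0. \tag{7}$$

Given such a cover, choose $T$ so fine that every closed simplex lies in some $U_i$. Let $A^i$ consist of the simplices contained in $U_i$. By Lemma 1, some $K_i$ has a lift $(c_\sigma)$.

Regard the ordered simplices of $T$ as singular simplices. Then $\sigma\mapsto (E_i)_*c_\sigma$ is a chain map into $\mathbb R^{m_i}\subset\mathbb R^{2k_i}$ that sends each vertex to an odd number of points.

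Let $\sigma,\tau$ be disjoint faces of $K_i$, and let $x\in A^i_\sigma$ and $y\in A^i_\tau$. Their $i$-th components are probability vectors with disjoint supports, each of size at most $k_i+1$. Thus

$$|x-y|^2\ge\frac{2}{k_i+1}\ge\frac2{d+1}=(2\varepsilon_0)^2 ,$$

and (7) gives $E_i(x)\ne E_i(y)$. Disjoint faces therefore go to chains with disjoint supports, contrary to Fact A.

*Step 3: (i) and (ii) fail for $X$.* If (1) held with $\varepsilon_0$, the sets $U_i=\{x\in X:|D_iE_i(x)-x|<\varepsilon_0\}$ would form an open cover satisfying (7). So (i) fails, with the stated error.

For (ii), it suffices to show that any $B\subset X$ with an embedding $h:B\to\mathbb R^m$ lies in an open set carrying a map as in (7). Put $\theta=2\varepsilon_0/3$. For each $b\in B$, choose $s_b>0$ and then $0<t_b<\theta$ so that, for all $b'\in B$,

$$|h(b')-h(b)|<2s_b\Rightarrow|b'-b|<\theta,\qquad |b'-b|<2t_b\Rightarrow|h(b')-h(b)|<s_b .$$

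Let $U$ be the union of the open balls in $X$ with centres $b$ and radii $t_b$. Take a locally finite partition of unity $(\psi_b)$ on $U$ subordinate to these balls, and put $E(x)=\sum_b\psi_b(x)h(b)$.

Among the $b$ with $\psi_b(x)>0$, let $b(x)$ be one with the largest $t_b$. The others lie within $2t_{b(x)}$ of it, so $|E(x)-h(b(x))|<s_{b(x)}$. Suppose $E(x)=E(y)$, and say $s_{b(x)}\ge s_{b(y)}$. Then $|h(b(x))-h(b(y))|<2s_{b(x)}$. It follows that $|b(x)-b(y)|<\theta$, and so $|x-y|<3\theta=2\varepsilon_0$. Thus (ii) fails as well.

*Step 4: the converse.* Suppose that (iii) holds. A separable metric space has dimension at most $e$ exactly when it is a union of $e+1$ sets of dimension at most $0$, and it then embeds in $\mathbb R^{2e+1}$ [2]. Split the given set into $d+1$ such pieces and assign at most $k_i$ of them to class $i$. That class embeds in $\mathbb R^{2k_i-1}\subset\mathbb R^{m_i}$, which proves (ii). The construction in Section III proves (i), with additive decoders. QED.

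The polyhedron used above is highly singular, and one might expect smooth data to be much cheaper. The next theorem shows that, when there are many leaves, even a flat cube is nearly as expensive.

**Statement of Theorem 2:**

Let $l\ge1$ have $r$ ones in its binary expansion, and let $1\le m\le 2l-r$. Suppose that a compact set $X$ contains a homeomorphic copy of the $d$-cube and can be mirrored with $j$ leaves of width $m$. Then

$$j>\frac dl-\sqrt{8d}. \tag{8}$$

In particular, if such an $X$ has dimension $d$, the least number of leaves is

(i) $(2+o(1))\,d/m$, when $m\to\infty$ and $m=o(\sqrt d)$;

(ii) $2d/(m+1)+O(\sqrt d)$, when $m+1$ is a power of two.

**Proof:**

Let $Sq^{-1}$ be the inverse of the total Steenrod square. It is natural and multiplicative, and $Sq^{-1}z=z+z^2+z^4+\cdots$ for a class $z$ of degree one. We use a theorem of Thom [17].

> **Fact B.** Let $Z\subset\mathbb R^m$ be a compact polyhedron and $u\in H^r(Z)$, with $r\ge1$. The component of $Sq^{-1}u$ in degree $r+t$ vanishes whenever $r+2t\ge m$.

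The same holds for open subsets of $\mathbb R^m$, since a class with field coefficients is detected on cycles and each cycle lies in a compact polyhedron.

Write $l=l_1+\dots+l_r$, with powers of two $l_1>\dots>l_r$. Up to order, this is the only expression of $l$ as a sum of $r$ powers of two. For classes $z_1,\dots,z_r$ of degree one, the degree $l$ component of $Sq^{-1}(z_1\cdots z_r)$ is therefore

$$P(z_1,\dots,z_r)=\sum_{\pi\in S_r}z_1^{l_{\pi(1)}}\cdots z_r^{l_{\pi(r)}} .$$

Since $r+2(l-r)\ge m$, this class vanishes on every open subset of $\mathbb R^m$.

*Step 1: each leaf kills one such class.* The following lemma carries the cup product method for atlases, as in [10], over to approximate mirrors.

**Lemma 2.** *Let $Y$ be a compact manifold topologically embedded in a set that can be mirrored with $j$ leaves of width $m\le 2l-r$. Then every product of $j$ classes of the form $P(z_1,\dots,z_r)$ vanishes in $H^*(Y)$. The arguments may differ from factor to factor.*

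A compact manifold is an absolute neighbourhood retract. So there is a retraction $R:O\to Y$ from an open $\varepsilon$-neighbourhood $O$ of $Y$ in $\mathbb R^n$. Take maps satisfying (1) for this $\varepsilon$, and put $U_i=\{y\in Y:|D_iE_i(y)-y|<\varepsilon\}$.

The straight-line homotopy, followed by $R$, deforms the inclusion $U_i\to Y$ into $RD_iE_i$. This map factors through the open set $D_i^{-1}(O)\subset\mathbb R^m$. The $i$-th class therefore vanishes on $U_i$ and comes from $H^*(Y,U_i)$. The product comes from $H^*(Y,U_1\cup\dots\cup U_j)=0$, which proves the lemma.

*Step 2: a suitable manifold inside the cube.* Let $N$ be the largest integer with $N(N+1)/2\le d$. Then

$$N\le\sqrt{2d},\qquad N(N-1)/2\ge d-2N. \tag{9}$$

Let $Y$ be the set of real symmetric $N\times N$ matrices with eigenvalues $1,\dots,N$. It is a compact subset of $\mathbb R^{N(N+1)/2}$, so it embeds in $X$. It is also the manifold of complete flags in $\mathbb R^N$. By Borel's theorem [18], its cohomology has total dimension $N!$ and equals $\mathbb F_2[x_1,\dots,x_N]/I$. Here the $x_a$ have degree one, and $I$ is generated by the elementary symmetric polynomials.

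Order monomials lexicographically with $x_1>\dots>x_N$. Modulo $I$,

$$\prod_{b\ge a}(1+tx_b)^{-1}=\prod_{b<a}(1+tx_b).$$

The coefficient of $t^a$ shows that $I$ contains a polynomial with leading monomial $x_a^a$. Exactly $N!$ monomials are divisible by none of $x_1,x_2^2,\dots,x_N^N$. Since the quotient has dimension $N!$, these powers generate the ideal of leading monomials of $I$. Consequently, *a polynomial is nonzero in $H^*(Y)$ if, for every $a$, its leading monomial has exponent at most $a-1$ in $x_a$.*

*Step 3: packing the exponents.* Take $N$ bins, the $a$-th of capacity $a-1$. Try to fill them, in order, with $j$ blocks of size $l_1$, then $j$ blocks of size $l_2$, and so on. Close the current bin whenever the next block does not fit or the block size changes.

Suppose that every block is placed, and let $a(i,s)$ be the bin of the $i$-th block of size $l_s$. Then $a(i,1)<\dots<a(i,r)$, so $P(x_{a(i,1)},\dots,x_{a(i,r)})$ has leading monomial $\prod_s x_{a(i,s)}^{l_s}$. In the leading monomial of the product over $i$, the exponent of $x_a$ is the load of bin $a$. By Step 2 the product is nonzero, contrary to Lemma 2.

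Hence all $N$ bins are closed before the last block is placed. A bin closed for lack of room has at most $l-1$ unused places. At most $r-1$ other bins are closed, each with fewer than $N$ unused places. Using (9) and $r\le l$,

$$jl>\frac{N(N-1)}2-N(l-1)-N(r-1)\ge d-N(l+r)\ge d-l\sqrt{8d},$$

which is (8).

For (i), take $l=\lceil (m+\log_2(m+1))/2\rceil$. Then $l\le m$, so $r\le\log_2(m+1)$ and $2l-r\ge m$. For (ii), take $l=(m+1)/2$, for which $r=1$. In both cases Theorem 1 gives the matching upper bound $\lceil (d+1)/\lceil m/2\rceil\rceil$. QED.

## III. HIERARCHICAL MIRRORS OF LEAST WIDTH

This section builds the tree required in Theorem 1. Its ingredients are classical. One is the division of a barycentric subdivision according to vertex types, familiar from the theory of widths [13]. The other is Ostrand's extension [6] of Kolmogorov's theorem.

> **Fact C.** On a compact metric space of dimension at most $e$ there are continuous real functions $h_1,\dots,h_{2e+1}$ such that every continuous real function on it equals $\sum_q g_q\circ h_q$ for some continuous $g_q:\mathbb R\to\mathbb R$.

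Let $X\subset\mathbb R^n$ be compact, with dimension at most $d$. Let $\sum k_i\ge d+1$ and $\varepsilon>0$.

**The Branching Algorithm for a hierarchical mirror:**

1. Cover $X$ by finitely many nonempty relatively open sets of diameter less than $\varepsilon/2$, with no point in more than $d+1$ of them. Let $L$ be the nerve of this cover, and let $\kappa:X\to L$ be given by a subordinate partition of unity.

2. Send each vertex of $L$ to a point of its open set, and extend affinely to $g:L\to\mathbb R^n$. Then $|g\kappa(x)-x|<\varepsilon/2$ on $X$.

3. Subdivide $L$ barycentrically, at least once, until the $g$-image of every simplex has diameter less than $\varepsilon/2$. The *type* of a vertex is the dimension of the simplex of the previous stage whose barycentre it is. The vertices of any simplex have distinct types.

4. Divide the types $0,\dots,d$ into $j$ groups, the $i$-th of size at most $k_i$. The vertices of the $i$-th group span a subcomplex $L_i$ of dimension at most $k_i-1$. If $L_i$ is empty, leaf $i$ is not used.

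5. Let $\lambda_i(x)$ be the total barycentric weight of $\kappa(x)$ on the $i$-th group. Where $\lambda_i(x)>0$, discard the other weights and renormalize, obtaining a point $p_i(x)\in L_i$.

6. Apply Fact C on $L_i$ to each coordinate of $g$. This gives $h_i:L_i\to\mathbb R^{2k_i-1}$ and curves $\gamma_{iq}:\mathbb R\to\mathbb R^n$ with $g=\sum_q\gamma_{iq}\circ h_{iq}$ on $L_i$.

7. Define leaf $i$ by
$$E_i(x)=\min\{1,j\lambda_i(x)\}\,h_i(p_i(x)),\qquad D_i(y)=\sum_q\gamma_{iq}(y_q),$$
with $E_i(x)=0$ where $\lambda_i(x)=0$. If $m_i$ is even, add an unused coordinate.

8. At the root, send $x$ to a leaf for which $\lambda_i(x)$ is largest.

Each $E_i$ is continuous on $X$ because $h_i$ is bounded, and it extends to $\mathbb R^n$ by Tietze's theorem. The leaf chosen in step 8 has $\lambda_i(x)\ge1/j$, so $D_iE_i(x)=g(p_i(x))$. The points $p_i(x)$ and $\kappa(x)$ lie in a common simplex. Steps 2 and 3 now give $|D_iE_i(x)-x|<\varepsilon$, which completes the proof of Theorem 1.

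Step 8 is a nearest-centre rule for the feature vector $(\lambda_1,\dots,\lambda_j)$, with the standard basis vectors as centres. The leaves receive the original input, which is one of the two options in [1]. The construction proves existence only. We do not claim that back-propagation and Forgy's iteration find these maps or centres.

## IV. DEMONSTRATION AND RESULTS

The following values are consequences of the theorems, and no simulation is involved.

**Example 1 (the widths used in [1]):** A single bottleneck of 47 serves every compact set of dimension 23. Table I shows what branching saves in that dimension. Three leaves of width 30 serve every compact set of dimension 44, but fail on a polyhedron of dimension 45.

TABLE I. LEAST COMMON LEAF WIDTH FOR ALL COMPACT SETS OF DIMENSION 23

| Number of leaves $j$ | 1 | 2 | 3 | 4 | 6 | 12 |
|---|---|---|---|---|---|---|
| Lower bound from dimension counting, $\lfloor d/j\rfloor$ | 23 | 11 | 7 | 5 | 3 | 1 |
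| Exact value, $2\lfloor d/j\rfloor+1$ | 47 | 23 | 15 | 11 | 7 | 3 |

The failure is visible on finite samples. Suppose that (iii) of Theorem 1 fails, that each $D_iE_i$ is $\Lambda$-Lipschitz, and that the samples are $\eta$-dense in the polyhedron. Then some sample has error at least $\varepsilon_0-(\Lambda+1)\eta$ in every leaf.

**Example 2 (sparse signals):** The probability vectors in $\mathbb R^n$ with at most $s$ nonzero entries form the $(s-1)$-skeleton of a simplex. If $\sum k_i\le s-1$, the product $K_1\times\dots\times K_j$ can be triangulated with its own $\prod(2k_i+3)\le5^{s-1}$ vertices. It therefore embeds in that skeleton when $n\ge5^{s-1}$. For such $n$, these signals can be mirrored if and only if $\sum\lceil m_i/2\rceil\ge s$. In particular, $j\le s$ nonlinear sensing schemes that share the signals need exactly $2s-j$ measurements in total.

**Example 3 (projective spaces):** Let $l$ be a power of two and $m=2l-1$, so that $P(z)=z^l$. The generator $z$ of $H^1(\mathbb{RP}^d)$ has $z^d\ne0$. Lemma 2 then forces $jl\ge d+1$, so $\mathbb{RP}^d$ attains the bound of Theorem 1. For instance, a data set homeomorphic to the rotation group $SO(3)\cong\mathbb{RP}^3$ needs exactly four leaves of width 1, or two leaves of width 3.

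**Example 4 (a cube):** Take $d=10^6$ and $m=7$. Dimension counting gives $j\ge125{,}001$. Theorems 1 and 2 place the least number of leaves between $247{,}172$ and $250{,}001$.

## V. SIGNIFICANCE OF THE RESULTS & CONCLUSIONS

The Branching Theorem gives the exact exchange between branches and bottleneck width. A leaf of width $m$ accounts for $\lceil m/2\rceil$ of the $d+1$ units that the hardest $d$-dimensional data require. With the limit of four branches per node reported in [1], the least leaf width after $h$ branching levels is $2\lfloor d/4^h\rfloor+1$. In the worst case, Kolmogorov's additive decoders do as well as arbitrary continuous ones, for every number of leaves.

Part (ii) of Theorem 1 is a statement of pure dimension theory: decomposing a space and then embedding the pieces is optimal. For example, the product of two complete graphs on five vertices is not the union of two planar subsets, however irregular they are.

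For the cube our answer is only asymptotic. Theorem 2 gives no useful bound when $m$ is much larger than $\sqrt d$. For fixed $m$, it determines the leading constant only when one can take $l=\lceil m/2\rceil$. The first unresolved case is $m=2$, where the number of leaves lies between roughly $d/2$ and $d$.

## REFERENCES

[1] D. R. Deepthi and K. Eswaran, "A Mirroring Theorem and its application to a new method of unsupervised hierarchical pattern classification," arXiv, November 2009.

[2] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[3] E. R. van Kampen, "Komplexe in euklidischen Räumen," *Abh. Math. Sem. Univ. Hamburg* 9, 1933.

[4] A. Flores, "Über $n$-dimensionale Komplexe, die im $R_{2n+1}$ absolut selbstverschlungen sind," *Ergeb. Math. Kolloq.* 6, 1933/34.

[5] A. N. Kolmogorov, "On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition," *Dokl. Akad. Nauk SSSR* 114, 1957.

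[6] P. A. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.* 71, 1965.

[7] J. Batson, C. G. Haaf, Y. Kahn and D. A. Roberts, "Topological obstructions to autoencoding," arXiv:2102.08380.

[8] M. D. Kvalheim and E. D. Sontag, "Why should autoencoders work?," arXiv:2310.02250.

[9] S. Schonsheck, J. Chen and R. Lai, "Chart auto-encoders for manifold structured data," arXiv, 2019.

[10] I. Berstein, "On imbedding numbers of differentiable manifolds," *Topology* 7, 1968.

[11] M. J. Hopkins, "Minimal atlases of real projective spaces," in *Algebraic Topology*, Lecture Notes in Math. 1370, Springer, 1989.

[12] D. Krieg, E. Novak and M. Ullrich, "How many continuous measurements are needed to learn a vector?," arXiv, 2024.

[13] M. Gromov, "Width and related invariants of Riemannian manifolds," *Astérisque* 163–164, 1988.

[14] X. Goaoc, P. Paták, Z. Patáková, M. Tancer and U. Wagner, "Bounding Helly numbers via Betti numbers," in *A Journey Through Discrete Mathematics*, Springer, 2017.

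[15] D. Gale, "The game of Hex and the Brouwer fixed-point theorem," *Amer. Math. Monthly* 86, 1979.

[16] R. Karasev, "Covering dimension using toric varieties," *Topology Appl.* 177, 2014.

[17] R. Thom, "Espaces fibrés en sphères et carrés de Steenrod," *Ann. Sci. École Norm. Sup.* 69, 1952.

[18] A. Borel, "La cohomologie mod 2 de certains espaces homogènes," *Comment. Math. Helv.* 27, 1953.
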